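\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsfonts, times, enumerate}
\newcommand{\mb}[1]{{\mathbf{#1}}}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}\medskip}

\title{Lower bounds on the size of surveys for reconstruction on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The survey algorithm of Bhatnagar and Maneva bounds the total variation distance between the leaf distributions that different root values produce on a tree. At each level it replaces the distribution of the posterior at the root by a more informative one with few support points. We prove lower bounds on the number of points. They hold for every way of choosing the points and for any number of iterations.

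For the Potts model with second eigenvalue $\lambda$ on the $d$-ary tree, surveys of bounded size can drive the bound to zero if $d|\lambda|<1$, and cannot if $d|\lambda|>1$. For $q$-colorings with $q$ large, on a tree whose degrees alternate between $q$ and a fraction $\theta<1$ of the critical value, surveys with $\exp(q^{\theta-\delta})$ points give no bound below $1/2$, for any fixed $\delta>0$. Finally, for infinitely many $q$ we construct a strictly positive $q$-state channel on the binary tree whose true distance is at most $1/q$ at depth $O(\log q)$, while surveys with $\exp(cq/\log q)$ points give only $1-o(1)$. In the last two examples $\exp(O(q\log q))$ points bring the bound down to $2/q$.
\end{abstract}

\section{Introduction}

A value placed at the root of a tree and passed down through noisy channels may or may not leave a trace on distant levels. When it does not, the model has the {\it non-reconstruction} property. The information carried by level $h$ is described by the distribution of the posterior at the root. This distribution obeys a simple recursion in $h$, but its support soon becomes too large to store.

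Bhatnagar and Maneva \cite{BM} proposed to replace it at every level by a {\it survey}, obtained by splitting each posterior into a convex combination of vectors from a small set, the {\it skeleton}. The result is a rigorous upper bound. Combined with an analytic argument that takes over once the bound is small, it gave non-reconstruction results for the 3-state Potts model. For that model a recent preprint \cite{OAI} reports that the Kesten--Stigum bound \cite{KS66} is sharp on all regular trees. The algorithm, however, applies to arbitrary channels, and its cost is governed by the size of the skeleton. How this size must grow with the number $q$ of states, and how the skeleton should vary between iterations, are questions left open in \cite[Section 3.3]{BM}.

We give lower bounds on the size that hold for all strategies. The skeleton may be chosen anew at each level, need not respect the symmetries of the model, and may be optimized with unlimited computation.

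Our first result concerns the depth. For the Potts model on the $d$-ary tree with $d|\lambda|>1$, the bound given by surveys of any fixed size stays above a positive constant. For $d|\lambda|<1$ a fixed size suffices to make it tend to zero. Thus the threshold of the algorithm on its own is that of the elementary coupling argument, and not the Kesten--Stigum threshold $d\lambda^2=1$. Beyond it one needs either growing skeletons or a separate analytic step.

Our other results concern the alphabet. They show that the algorithm may fail even to make the bound small. One example is proper colorings with many colors, on a tree with two alternating degrees. At a fraction $\theta<1$ of the critical degree, at least $\exp(q^{\theta-o(1)})$ points are required. The other is a family of strictly positive channels on the binary tree that requires $\exp(\Omega(q/\log q))$ points. With degree of order $q$ the same construction requires $\exp(\Omega(q))$ points, and it can be placed below the threshold by any constant factor. In these examples the true distance is small already on a tree of polynomial size, and for all such instances $\exp(O(q\log q))$ points are enough. Within this class, therefore, the worst-case size is determined up to logarithmic factors in the exponent.

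Surveys appear in coding theory as {\it upgraded} channels, and in numerical probability as {\it dual quantizers} \cite{PW}. The closest earlier lower bound is that of Kartowsky and Tal \cite{KT}, building on \cite{Tal}. They show that upgrading a $q$-input channel to one with $b$ outputs may have to increase the mutual information by $\Omega(b^{-2/(q-1)})$, and this exponent is attained in \cite{OT}. Such bounds concern one approximation step. They do not imply that a recursion fails, since later levels may ignore or contract the added information. Our task is to find information that every small survey must add and that the tree then preserves.

Jain, Koehler, Liu and Mossel \cite{JKLM} study the opposite kind of compression, which discards information, and prove that messages from a bounded alphabet miss the threshold of the Ising model. Gu, Roozbehani and Polyanskiy \cite{GRP} and Gu \cite{Gu} bound the recursion for symmetric binary models using the weaker {\it less noisy} order. In that order, channels with three outputs prove non-reconstruction for the Ising model whenever $d\lambda^2\le1$ \cite[Proposition 5]{GRP}. Our first result shows that for $d|\lambda|>1$ surveys of bounded size cannot do the same.

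Section \ref{sec:def} describes the algorithm and proves two general estimates. Section \ref{sec:potts} treats the Potts model and Section \ref{sec:col} treats colorings. The last section contains the construction for small degrees and a comparison of the bounds.

\section{Reconstruction and surveys}
\label{sec:def}

\subsection{Definitions}

Let $M$ be a stochastic matrix on a domain $D$ of size $q$. Given the value $a$ of a vertex, its children take independent values with distribution $M_{a,\cdot}$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

An {\em observation} is a family $W=(W_a)_{a\in D}$ of distributions on a finite set of outputs. Its {\em size} is the number of outputs, and we write
$$\Gamma(W)=\max_{a,a'} d_{TV}(W_a,W_{a'}).$$
We write $V\succeq W$ if the output of $W$ can be generated from that of $V$ by a randomized map that does not depend on $a$. In that case $\Gamma(V)\ge\Gamma(W)$. The observation $\Id$ outputs $a$ itself.

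If each of the $d$ children of a vertex is observed through $W$, then the vertex is observed through $R_dW$, where
$$(MW)_a=\sum_c M_{a,c}W_c,\qquad (R_dW)_a=(MW)_a^{\otimes d}.$$
The map $R_d$ preserves $\succeq$. Let $W^h$ be the observation of the root given by level $h$. By the Markov property $W^h\succeq W^{h+1}$. Non-reconstruction means that $\Gamma(W^h)\to0$.

The {\em residual distribution} of an observation is the distribution of the posterior $\eta$ when the input $\sigma$ is uniform. A finitely supported random probability vector $\mb{C}$ is a {\em survey} of $\mb{P}$ if the two can be coupled so that $\Ex[\mb{C}\mid\mb{P}]=\mb{P}$. In the terminology of \cite{BM}, the values of $\mb{C}$ form the base set of the skeleton, and their conditional probabilities are its decomposition functions. The algorithm starts at the leaves, and alternately applies the recursion for the residual distribution and takes a survey.

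\begin{definition}
Suppose that every vertex at height $h$ above the leaves has $d_h$ children. A {\em run of size $b$} is a sequence of observations $V^0=\Id,V^1,V^2,\dots$, each of size at most $b$, such that $V^h\succeq R_{d_h}V^{h-1}$.
\end{definition}

By induction $V^h\succeq W^h$, and $\Gamma(V^h)$ is the upper bound that the run provides.

\subsection{Properties of surveys}

The first property is Blackwell's comparison of experiments \cite{Bla}.

\begin{claim}
The sequences of surveys with at most $b$ points that the algorithm can produce are exactly the residual distributions of runs of size $b$.
\end{claim}
\begin{proof}
The posterior is a sufficient statistic. Hence an observation with residual distribution $\mb{C}$ is equivalent to the one that, on input $a$, outputs $S$ with probability $qS_a\Prob(\mb{C}=S)$. If $\mb{C}$ is a survey of $\mb{P}$, replace $S$ by a sample of $\mb{P}$ given $\mb{C}=S$. The result is $\eta$ with probability
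$$\sum_S qS_a\Prob(\mb{C}=S,\mb{P}=\eta)=q\eta_a\Prob(\mb{P}=\eta),$$
so we have generated the observation corresponding to $\mb{P}$. Conversely, if $V\succeq W$, then the posterior for $W$ is a conditional expectation of the posterior for $V$. Finally, the recursion of \cite[Section 2]{BM} with potentials $M$ is Bayes' rule for $R_d$.
\end{proof}

Rounding to a grid gives the upper bound with which we will compare our examples.

\begin{theorem}
\label{thm:grid}
If the tree of height $h$ has $t$ vertices, then for every $N\ge1$ there is a run of size $(N+1)^q$ with $\Gamma(V^h)\le\Gamma(W^h)+qt/N$.
\end{theorem}
\begin{proof}
The polytope $\{x:\sum_a x_a=N,\ \lfloor N\eta_a\rfloor\le x_a\le\lceil N\eta_a\rceil\}$ has integer vertices. So $\eta$ is the mean of a random probability vector $S$ with entries in $\mathbb{Z}/N$ and $|S_a-\eta_a|\le1/N$. Use this survey at every level.

On input $a$, the survey gives the pair $(\eta,S)$ weight $qS_a\Prob(\eta,S)$. Observing $\eta$ and then rounding it at random gives the pair weight $q\eta_a\Prob(\eta,S)$. Thus $V^i$ can be simulated from $R_{d_i}V^{i-1}$ with total variation error at most $q/(2N)$ on every input. Adding the errors over the vertices, $V^h$ can be simulated from $W^h$ with error at most $qt/(2N)$.
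\end{proof}

The next estimate is a form of the standard maximal inequality. It says that a vector with few values can be correlated with a diffuse vector only by being long.

\begin{claim}
\label{cl:width}
Let $b\ge2$ and $t=\sqrt{\log 2b}$. Let $Y$ and $T$ be jointly distributed random vectors. Suppose that $Y$ takes at most $b$ values and that $\Ex e^{t\ip{u}{T}}\le e^{3t+t^2}$ for every unit vector $u$. Then
$$\Ex\ip{T}{Y}\le 7t\,(\Ex|Y|^2)^{1/2}.$$
\end{claim}
\begin{proof}
Let $G$ be the maximum of $|\ip{T}{y}|/|y|$ over the nonzero values $y$ of $Y$. Then $\Ex e^{tG}\le 2b\,e^{3t+t^2}=e^{3t+2t^2}$, so $\Prob(G>3+2t+s)\le e^{-ts}$. Since $t\ge1$, we get $(\Ex G^2)^{1/2}\le3+2t+\sqrt2/t\le7t$. Apply Cauchy--Schwarz to $\ip{T}{Y}\le G|Y|$.
\end{proof}

\section{Application to the Potts model}
\label{sec:potts}

The Potts channel is $M_{a,c}=\lambda\mb{1}[a=c]+(1-\lambda)/q$, where $-1/(q-1)\le\lambda\le1$. To an observation $V$ we attach the centered random vector $X=q\eta-\mb{1}$, whose coordinates sum to zero. Draw $d$ outputs of $V$ independently from their unconditional distribution, and let $X^{(1)},\dots,X^{(d)}$ be their vectors. With respect to this product measure, the distribution $(R_dV)_a$ and its average over $a$ have densities
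\begin{equation}
\label{eq:L}
L_a=\prod_{i=1}^d\bigl(1+\lambda X^{(i)}_a\bigr),\qquad \bar L=\frac1q\sum_aL_a .
\end{equation}
The vector attached to $R_dV$ is $X'=L/\bar L-\mb{1}$, taken under the density $\bar L$. We put $X'=0$ where $\bar L=0$.

For small $X$ this recursion is close to $X\mapsto\Lambda X:=\lambda(X^{(1)}+\dots+X^{(d)})$. If $d|\lambda|>1$, then the largest value of $X$ grows under $\Lambda$, however unlikely it is. A survey must spend a point on it, which leaves one point fewer for the typical values. The same then happens among the remaining points, until none are left. We make this precise by a compactness argument.

Write $X\le_\varepsilon Y$ if $\Ex f(X)\le\Ex f(Y)+\varepsilon$ for all convex 1-Lipschitz functions $f$. Replacing one summand at a time shows that
\begin{equation}
\label{eq:mono}
X\le_\varepsilon Y\quad\Longrightarrow\quad\Lambda X\le_{d\varepsilon}\Lambda Y .
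\end{equation}

\begin{definition}
A {\em $b$-sequence} consists of centered random vectors $X_0,X_1,\dots$ in $\mathbb{R}^q$, each with at most $b$ values, such that $\Ex|X_0|=1$ and, for all $j$, $\Ex|X_j|\le2$ and $\Lambda X_j\le_0X_{j+1}$.
\end{definition}

\begin{claim}
\label{cl:limit}
Let $d|\lambda|>1$. Let $X^k_j$, for $j\ge0$ and $k\ge1$, be centered vectors with at most $b$ values, such that $\Ex|X^k_0|=1$. Suppose that for each fixed $j$, as $k\to\infty$,
$$\Ex|X^k_j|\le2+o(1)\qquad\text{and}\qquad\Lambda X^k_j\le_{o(1)}X^k_{j+1}.$$
Then a $b$-sequence exists. If also $\max|X^k_j|\to\infty$ for each $j$, then a $(b-1)$-sequence exists.
\end{claim}
\begin{proof}
Pass to a diagonal subsequence along which, for every $j$, the number of values of $X^k_j$ is constant, their probabilities converge, and each value either converges or tends to infinity in norm.

Consider a value $x_k$ of $X^k_j$ that tends to infinity. Its probability $p_k$ tends to zero. We show that $p_k|x_k|\to0$ as well. Fix $\ell$ and take $N=d^\ell$ independent copies of $X^k_j$. Exactly one of them equals $x_k$ with probability $(1+o(1))Np_k$. Since the copies are centered, the mean of their sum given this event is
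$$x_k-(N-1)\frac{p_k}{1-p_k}\,x_k=(1+o(1))x_k .$$
Iterating \eqref{eq:mono} therefore gives
$$2+o(1)\ge\Ex|\Lambda^\ell X^k_j|\ge(1+o(1))\,(d|\lambda|)^\ell\,p_k|x_k| .$$
As $\ell$ is arbitrary, $p_k|x_k|\to0$.

It follows that $X^k_j$ can be coupled with a limit $X_j$ so that $\Ex|X^k_j-X_j|\to0$. All the required properties pass to the limit. Under the last hypothesis at least one value is lost for each $j$.
\end{proof}

\begin{claim}
\label{cl:none}
If $d|\lambda|>1$, then there is no $b$-sequence for any $b$.
\end{claim}
\begin{proof}
There is no 1-sequence, since a centered constant is zero. Suppose that $(X_j)$ is a $b$-sequence with $b$ minimal. The convex function $(|x|-\max|X_{j+1}|)_+$ vanishes on the values of $X_{j+1}$, hence on those of $\Lambda X_j$. Thus $\max|X_{j+1}|\ge d|\lambda|\max|X_j|$, and $\max|X_j|\to\infty$.

Choose $j_k\ge k$ such that $r_k=\Ex|X_{j_k}|$ is at least half of $\sup_{j\ge k}\Ex|X_j|$. Since $0<r_k\le2$, the vectors $X^k_j=X_{j_k+j}/r_k$ satisfy all the hypotheses of Claim \ref{cl:limit}. This produces a $(b-1)$-sequence, a contradiction.
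\end{proof}

\begin{theorem}
\label{thm:potts}
Consider the Potts model with $q\ge2$ states on the $d$-ary tree, $d\ge2$.
\begin{enumerate}[1.]
\item If $d|\lambda|>1$, then for every $b$ there is $\delta=\delta(q,d,\lambda,b)>0$ such that every run of size $b$ has $\Gamma(V^h)\ge\delta$ for all $h$.
\item If $d|\lambda|<1$, then for some $b$ there is a run of size $b$ with $\Gamma(V^h)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $X_h$ be the vector attached to $V^h$ and let $m_h=\Ex|X_h|$. The difference of two coordinates of $X_h$ has expected absolute value at most $2\Gamma(V^h)$, and the coordinates sum to zero. So $m_h\le2q\Gamma(V^h)$, and it suffices to bound $m_h$ from below. We use two relations:
\begin{equation}
\label{eq:lin}
m_{h+1}\ge|\lambda|m_h,\qquad\Lambda X_h\le_{Cm_h^2}X_{h+1},
\end{equation}
where $C$ depends only on $q$ and $d$.

The first follows from Jensen's inequality, because $V^{h+1}\succeq MV^h$ and the vector attached to $MV^h$ is $\lambda X_h$. For the second, expand \eqref{eq:L}. The linear terms of $\bar L$ cancel and the vectors are bounded, so
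$$|\bar L-1|+\Bigl|\bar LX'-\lambda\sum_iX^{(i)}\Bigr|=O\Bigl(\sum_{i<j}|X^{(i)}||X^{(j)}|\Bigr).$$
The right side has expectation $O(m_h^2)$. If $f$ is 1-Lipschitz with $f(0)=0$, then, since $|X'|\le q$,
$$\Bigl|\bar Lf(X')-f\Bigl(\lambda\sum_iX^{(i)}\Bigr)\Bigr|\le2q|\bar L-1|+\Bigl|\bar LX'-\lambda\sum_iX^{(i)}\Bigr| .$$
If $f$ is also convex, then $\Ex[\bar Lf(X')]\le\Ex f(X_{h+1})$ by Jensen's inequality. This proves \eqref{eq:lin}.

Suppose that for every $k$ some run of size $b$ has $m_{N_k}<k^{-2}$ at some height $N_k$. Since $m_0\ge1$, this forces $|\lambda|<1$. Let $h_k$ be the last height before $N_k$ at which $m_{h_k}\ge1/k$, and put $r_k=m_{h_k}$. By \eqref{eq:lin},
$$r_k\le\frac1{k|\lambda|}\to0\qquad\text{and}\qquad N_k-h_k\to\infty .$$
For $j\le N_k-h_k$ the vectors $X^k_j=X_{h_k+j}/r_k$ satisfy $\Ex|X^k_j|\le1$ and $\Lambda X^k_j\le_{Cr_k}X^k_{j+1}$. Claim \ref{cl:limit} yields a $b$-sequence, contradicting Claim \ref{cl:none}.

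For the second part, let $E_p$ be the observation of size $q+1$ that reveals its input with probability $p$ and is blank otherwise. For any $W$ put $p(W)=1-\sum_v\min_aW_a(v)$. Then $E_{p(W)}\succeq W$ and $p(W)\le q\Gamma(W)$. Since $\Gamma(R_dW)\le d|\lambda|\Gamma(W)$, finitely many exact steps allow us to pass to $E_p$ with $p$ as small as we wish.

Now take two exact steps from $E_p$. Conditioning on whether none, one, or more of the $d^2$ grandchildren are revealed gives
$$p(R_d^2E_p)\le d^2\lambda^2p+d^4p^2 .$$
For small $p$ this is a contraction. Returning to an observation of the form $E_p$ at every second level gives the required run.
\end{proof}

\section{Application to colorings on trees with two degrees}
\label{sec:col}

Proper colorings are the case $\lambda=-1/(q-1)$. On regular trees their threshold is $(1+o(1))q\log q$ \cite{BVVW,Sly}. Here we fix $\theta>0$ and consider the tree whose levels consist alternately of {\em narrow} vertices, with $q$ children, and {\em wide} vertices, with
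$$d=\Bigl\lceil\frac{2\theta}{e-1}\,q^2\log q\Bigr\rceil$$
children. Asymptotic notation refers to $q\to\infty$.

If the colors of its children are known, a narrow vertex is uniform on a random set of about $q/e$ colors. For $\theta<1$, a wide vertex does not see enough such sets to determine its own color. A small survey cannot represent the random set without exaggerating the difference between almost every two colors. The wide vertex then has only a few competing colors to rule out, and the true information is enough for that.

We begin with the true process. As in \cite{BVVW,Sly}, we show that the information first becomes small and then contracts.

\begin{claim}
\label{cl:colnon}
If $\theta<1$ and $q$ is large, then non-reconstruction holds. If the root is wide, then $\Gamma(W^8)\le1/q$.
\end{claim}
\begin{proof}
By monotonicity in the depth, we may assume that the parents of the leaves are narrow. The exact observations are symmetric in the colors. Let $x_h=\Ex X_a^2=q\Ex\eta_\sigma-1$ at height $h$, so that $\Gamma(W^h)\le\sqrt{x_h}$.

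Suppose that vertices at height $h+1$ have $k$ children and that $s=k\lambda^2x_h\le1$. We show that
\begin{equation}
\label{eq:contract}
x_{h+1}\le8s .
\end{equation}
Under the product measure in \eqref{eq:L}, each $L_a$ has mean 1 and variance at most $e^s-1\le2s$. For $a\ne a'$ we have $\Ex L_aL_{a'}=(1-\lambda^2x_h/(q-1))^k\le1$. So $\bar L$ has variance at most $2s/q$, and $\Prob(\bar L<1/2)\le8s/q$. Now
$$x_{h+1}=\Ex\Bigl[\frac1{q\bar L}\sum_a(L_a-\bar L)^2\Bigr].$$
The event $\bar L\ge1/2$ contributes at most $4s$. On its complement the integrand is at most $q/2$, so the complement also contributes at most $4s$.

At height 1 the posterior is uniform on the set of colors missing among the $q$ children. By the bounded differences inequality, this set has size $q/e+O(q^{2/3})$ except with probability $\exp(-\Omega(q^{1/3}))$. Therefore $x_1=e-1+o(1)$. The variable $Z=1+\lambda X_a$ lies in $[0,2]$, has mean 1, and is $1+O(1/q)$ outside the exceptional event.

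Put $r=(1-\theta)/2$ and $\gamma=r^2/4$. A Taylor expansion gives, at height 2,
$$\Ex L_a^{1+r}=(\Ex Z^{1+r})^d=\Bigl(1+\frac{r(1+r)(e-1+o(1))}{2q^2}\Bigr)^d=q^{r(1+r)\theta+o(1)} .$$
In the broadcast process with root $a$, the event $L_a>q^{1-2\gamma}$ thus has probability at most
$$q^{-r(1-2\gamma)}\,\Ex L_a^{1+r}\le q^{-2\gamma+o(1)} .$$
With a uniform root, $\bar L$ is the density of the output, so $\bar L<q^{-\gamma}$ has probability at most $q^{-\gamma}$. Outside these two events, $\eta_\sigma=L_\sigma/(q\bar L)\le q^{-\gamma}$. Hence $x_2\le3q^{1-\gamma}$.

From here \eqref{eq:contract} applies at every step, and each pair of levels multiplies $x_h$ by $O(\log q/q)$. In particular $x_8\le q^{-2}$ and $x_h\to0$.
\end{proof}

Put $\varepsilon=1/\log q$. Call an observation {\em decodable} if there is a decoder, returning a color or nothing, such that for every color $j$
$$\Prob(\text{return }j\mid\sigma=j)\ge1-\varepsilon,\qquad\sum_{i\ne j}\Prob(\text{return }j\mid\sigma=i)\le\varepsilon .$$

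\begin{claim}
\label{cl:colstep}
Fix $\theta,\delta>0$ and let $q$ be large. Let $U$ be decodable and let $V\succeq R_qU$. Then $\Gamma(V)\ge1/2$. If $V$ has size $b\le\exp(q^{\theta-\delta})$, or if $\theta>1$, then $R_dV$ is decodable.
\end{claim}
\begin{proof}
Decode the $q$ children of a narrow vertex, and let $T_j$ indicate that none of them returns $j$. The vector $T$ can be generated from the output of $V$. A child returns $j$ with probability at most $\varepsilon/(q-1)$ if $\sigma=j$, and with probability $(1+O(\varepsilon))/q$ otherwise. Thus
\begin{equation}
\label{eq:T}
\Ex[T_j\mid\sigma=j]=1-o(1),\qquad\Ex[T_j\mid\sigma=i]=e^{-1}+o(1)\quad(i\ne j).
\end{equation}
In particular $\Gamma(V)\ge1/2$.

We next check that $T-\Ex T$ satisfies the hypothesis of Claim \ref{cl:width} when $\sigma$ is uniform. Given $\sigma$, the $T_j$ are the indicators of empty bins for independently thrown balls. Such indicators are negatively associated \cite{DR}. Hence $\Ex\prod_je^{u_jT_j}\le\prod_j\Ex e^{u_jT_j}$ whenever the $u_j$ have a common sign. Splitting a unit vector $u$ by sign, and using Cauchy--Schwarz and Hoeffding's lemma, we get
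$$\Ex\bigl[e^{t\ip{u}{T-\Ex[T\mid\sigma]}}\mid\sigma\bigr]\le e^{t^2/4}.$$
The children for two values of $\sigma$ can be coupled so that each differs with probability $1/(q-1)$. Each difference changes at most two coordinates of $T$. Thus $|\Ex[T\mid\sigma]-\Ex T|\le3$, and the hypothesis follows.

Let $\eta$ be the posterior for $V$, and put $H=24/\theta$. Call distinct colors $i,j$ {\em close} if $\Ex(\eta_i-\eta_j)^2\le H/q^2$, and {\em far} otherwise. Fix $j$ and let $J$ be the set of colors close to it. Define $Y_i=\eta_i-\eta_j$ for $i\in J$, and $Y_i=0$ otherwise. Since $T$ is independent of $\sigma$ given the output of $V$, we have $\Ex[T_i\eta_a]=\Ex[T_i\mid\sigma=a]/q$. Also $\Ex Y=0$. So \eqref{eq:T} and Claim \ref{cl:width} give
$$\frac{|J|}{2q}\le\Ex\ip{T-\Ex T}{Y}\le7\sqrt{\log2b}\;\frac{\sqrt{|J|H}}{q}.$$
Every color is therefore close to at most $196H\log2b$ others.

Now consider a wide vertex, and write $\Prob_a$ and $\Ex_a$ for conditioning on its color being $a$. The output of one child has density $q(1-\eta_a)/(q-1)$ with respect to its unconditional distribution. For far colors $i,j$ this gives
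$$\sum_v\sqrt{(MV)_i(v)(MV)_j(v)}\le1-\frac18\Ex(\eta_i-\eta_j)^2\le1-\frac H{8q^2}.$$
Apply Markov's inequality to the square root of the likelihood ratio. Under $\Prob_i$, the likelihood of $j$ is at least that of $i$ with probability at most $\exp(-dH/(8q^2))\le q^{-3}$.

To separate close colors, let $N_j$ be the sum of $T_j$ over the $d$ children. This is a binomial variable. By \eqref{eq:T}, for $i\ne j$,
$$\Ex_iN_j-\Ex_jN_j=(1-e^{-1}+o(1))\frac dq,\qquad\mathrm{Var}_iN_j=(e^{-1}(1-e^{-1})+o(1))d .$$
Let $F_j$ be the event $N_j\le\Ex_jN_j+(\log q)^{1/4}\sqrt d$. The added term is $o(d/q)$. The inequalities of Hoeffding and Bernstein give, respectively,
$$\Prob_j(F_j)\ge1-e^{-2\sqrt{\log q}},\qquad\Prob_i(F_j)\le\exp\Bigl(-\frac{(e-1+o(1))d}{2q^2}\Bigr)=q^{-\theta+o(1)} .$$

Call $j$ a {\em candidate} if $F_j$ holds and $j$ has greater likelihood than every color far from it. Return the candidate if there is exactly one. The true color fails to be a candidate with probability $o(\varepsilon)$. Now sum $\Prob_i(j\text{ is a candidate})$ over $i\ne j$, with either index fixed. The sum is at most
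$$q^{-2}+\min(q,196H\log2b)\,q^{-\theta+o(1)},$$
which is $o(\varepsilon)$ under either hypothesis. Both conditions of decodability follow.
\end{proof}

\begin{theorem}
\label{thm:col}
Fix $\theta,\delta>0$, and consider proper $q$-colorings of the tree above with $q$ sufficiently large.
\begin{enumerate}[1.]
\item There is non-reconstruction if $\theta<1$ and reconstruction if $\theta>1$.
\item Every run of size at most $\exp(q^{\theta-\delta})$ has $\Gamma(V^h)\ge1-2/\log q$ at all wide levels, and $\Gamma(V^h)\ge1/2$ at all narrow levels.
\end{enumerate}
\end{theorem}
\begin{proof}
Non-reconstruction is Claim \ref{cl:colnon}. The observation $\Id$ is decodable, and $\Id\succeq R_q\Id$. So, whichever type of level contains the leaves, Claim \ref{cl:colstep} shows by induction that a run of the stated size is decodable at every wide level. This gives the second part. For $\theta>1$ the same induction applies to the exact observations.
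\end{proof}

\section{A hard channel on small-degree trees}
\label{sec:hard}

The coloring example uses large degrees that vary with the level. We now construct a single positive channel that is hard on the binary tree.

There are three classes of labels, $A$, $B$ and $C$. Knowing the labels of class $C$ below a vertex of class $B$ gives weak information about its label, spread over $m$ directions. A small survey must exaggerate at least one direction. That makes it possible to detect a rare label of class $A$, which we call an alarm. The frequency of alarms in turn reveals the labels of class $C$, and the cycle repeats. In the true process the alarms are almost never detected, and the information dies out.

Each of these inferences needs many samples, so labels are copied for $\ell$ levels before they are used. The clock that counts these levels must itself be forgotten. We arrange this by resetting it at independent random times. Channels designed so that information is visible only jointly in several descendants go back to Mossel \cite{Mos01}.

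\subsection{Definitions}

Let $m$ be larger than a suitable absolute constant. Let $2\le d\le m$ and $1\le K\le\sqrt m$. The parameter $K$ measures how much the tree can be enlarged without losing non-reconstruction. Let $\ell$ be the least integer with $n:=d^\ell\ge m^{45}$, so that $n\le m^{46}$. Put
$$\kappa=m^{13},\quad\rho=m^{-8},\quad\tau=\frac{3\kappa}n,\quad\alpha=\sqrt{\frac{m^2\log m}{K\kappa}},\quad\beta=\sqrt{\frac{2m}{K\kappa}} .$$

Each class has a {\em default} distribution $\nu$ and a {\em neutral} label, with index 0. Below, $j$ ranges over $1,\dots,m$.
\begin{itemize}
\item Class $A$ consists of $A_0$, of weight $1-\rho$, and the labels $A_j$, of weight $\rho/m$ each.
\item Class $B$ consists of $B_0$, of weight $1/2$, and the labels $B_j^\pm$, of weight $1/(4m)$ each.
\item Class $C$ consists of $C_0$ and the labels $C_j^\pm$, with the same weights as in class $B$.
\end{itemize}
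Let $\xi_j$ be $\pm1$ on $B_j^\pm$ and $C_j^\pm$ and zero elsewhere, and write $\xi=(\xi_1,\dots,\xi_m)$. On class $A$ let $\varphi(A_j)=1$ and $\varphi(A_0)=-\rho/(1-\rho)$. These functions have mean zero in each class.

Let $g$ take the distinct values $i/(2m+1)$, $1\le i\le2m$, on the labels $C_j^\pm$. Let $g=1$ on class $B$, and $g=0$ on the remaining labels. Every label $x$ {\em prescribes} a distribution on each class:
\begin{itemize}
\item on class $A$, the distribution $(1+g(x)\varphi)\nu$;
\item on class $B$, the distribution $(1+\alpha\xi_j)\nu$ if $x=A_j$, and $\nu$ otherwise;
\item on class $C$, the distribution $(1\pm\beta\xi_j)\nu$ if $x=B_j^\pm$, and $\nu$ otherwise.
\end{itemize}

The domain consists of an idle state $o$ and the pairs $(x,t)$, where $x$ is a label and $0\le t<\ell$. Thus $q=(5m+3)\ell+1$. The states $(x,0)$ are {\em fresh}, and the states $(A_j,0)$ with $j\ge1$ are the {\em alarms}. The channel $M$ makes one of three moves.
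\begin{enumerate}
\item With probability $n^{-4}$ it {\em jumps} to a uniformly random state. This makes all entries of $M$ positive.
\item Otherwise, with probability $\tau$ it {\em resets} to a fresh state of a uniformly random class. The label has the distribution prescribed by $x$ if the parent is $(x,\ell-1)$, and the default distribution for all other parents.
\item Otherwise it {\em advances}. It sends $(x,t)$ to $(x,t+1)$ for $t<\ell-1$, and sends $(x,\ell-1)$ and $o$ to $o$.
\end{enumerate}

\subsection{Properties of the channel}

We write $\chi^2(P\|Q)=\sum_v(P(v)-Q(v))^2/Q(v)$. Recall that $1+\chi^2$ is multiplicative for product measures, and that $2d_{TV}\le\sqrt{\chi^2}$.

\begin{claim}
\label{cl:hardnon}
Consider any tree in which every vertex has at most $Kn$ descendants on each of the $\ell$ levels below it. Then $M$ has non-reconstruction on this tree, and $\Gamma(W^{12\ell})\le1/q$.
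\end{claim}
\begin{proof}
In addition to the leaves, reveal the type of move on every edge and the class chosen at every reset. These data are independent over the edges and do not depend on the root. Revealing them can only increase $\Gamma$.

Consider a fresh vertex of a given class. Let $P_y$ be the distribution of what is seen in its subtree when its label is $y$, and let $Q=\sum_y\nu(y)P_y$. For a function $f$ of mean zero on the class, put
$$I(f)=\sum_v\frac1{Q(v)}\Bigl(\sum_y\nu(y)f(y)P_y(v)\Bigr)^2 .$$
If the label is drawn from $(1+sf)\nu$, then the $\chi^2$-divergence of what is seen from $Q$ is $s^2I(f)$. By Cauchy--Schwarz, $I(f)\le\sum_y\nu(y)f(y)^2$.

Denote the neutral label by 0. We have $Q\ge P_0/2$, and we may replace $P_y$ by $P_y-P_0$ in the numerator of $I(f)$. The triangle inequality then gives
\begin{equation}
\label{eq:I}
I(f)\le2\Bigl(\sum_{y\ne0}\nu(y)|f(y)|\Bigr)^2\max_y\chi^2(P_y\|P_0).
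\end{equation}
Taking suprema over $j$ and over vertices of height at least $r\ell$, define
$$u_r=K\kappa\sup_{\text{class }A}I(\varphi),\qquad v_r=K\kappa\alpha^2\sup_{\text{class }B}I(\xi_j),\qquad w_r=K\kappa\beta^2\sup_{\text{class }C}I(\xi_j).$$
Note that $w_r\le1$ for all $r$.

Take a fresh vertex of height at least $(r+1)\ell$. Call a descendant {\em linked} if it is reached by $\ell-1$ advances followed by a reset. Given the revealed data and the label of the vertex, the subtrees of the linked descendants are independent. All other leaves are independent of these subtrees, and their distribution does not depend on the label. The number $N$ of linked descendants of one class is dominated by a binomial variable of mean at most $K\kappa$. Hence $\Ex(1+s)^N\le e^{K\kappa s}$ for $s\ge0$.

A label $y$ and the neutral label of its class prescribe different distributions on at most one class. On that class the neutral label prescribes the default. So $\chi^2(P_y\|P_0)$ is at most $e^{v_r}-1$ in class $A$, at most $e^{w_r}-1$ in class $B$, and at most $e^{u_r}-1$ in class $C$. The sum in \eqref{eq:I} equals $\rho$ for $\varphi$ and $1/(2m)$ for $\xi_j$. Therefore
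$$u_{r+1}\le\frac2{m^2}(e^{v_r}-1),\qquad v_{r+1}\le\frac{\log m}2(e^{w_r}-1),\qquad w_{r+1}\le\frac1m(e^{u_r}-1).$$
For $w\in[0,1]$ we have $e^w-1\le2w$ and $m^w-1\le mw$. We obtain in turn
$$v_{r+1}\le w_r\log m,\qquad u_{r+2}\le\frac{2w_r}m,\qquad w_{r+3}\le\frac{4w_r}{m^2}\le\frac{w_r}m .$$
Thus $u_r+v_r+w_r$ tends to zero, and it is $O(m^{-3}\log m)$ at $r=11$.

Finally compare the root states $(x,t)$ and $o$ at height at least $(r+1)\ell$. They act differently on the leaves only through the descendants reached by $\ell-1-t$ advances and a reset. The same product calculation bounds the $\chi^2$-divergence by $\exp(u_r+v_r+w_r)-1$. Since $q=O(m\log m)$, both assertions follow.
\end{proof}

We turn to runs on the $d$-ary tree. Extend $g$ to states, using the label for fresh states and zero for all others. A {\em rule} is a randomized function of the output of an observation. Call it {\em accurate} if it errs with probability at most $m^{-18}$ on each fresh state and at most $n^{-2}$ on each other state.

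\begin{definition}
An observation is {\em active} if it has the following three properties.
\begin{enumerate}[(a)]
\item There is a test that accepts a uniformly random alarm with probability $p\ge1/(2m)$. It is accurate when the only errors counted are acceptances of states that are not alarms.
\item Let the input $\sigma$ be fresh with a default label of class $B$, and let $Y=\Ex[\xi(\sigma)\mid\text{output}]$. Then $\kappa\alpha^2\,\Ex Y_j^2\ge6000\log m$ for some $j$.
\item There is an accurate rule for the value of $g$.
\end{enumerate}
\end{definition}

\begin{claim}
\label{cl:active}
If $V$ is active and $V'\succeq R_d^\ell V$ has size at most $b$, where $2\le b\le\exp(10^{-7}m/K^2)$, then $V'$ is active.
\end{claim}
\begin{proof}
From $V'$ we can generate the outputs of $V$ at the $n$ vertices $\ell$ levels below the root. We condition on there being no jump in these $\ell$ levels. This changes probabilities by at most $2n^{-3}$.

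Given level $\ell-1$, the $n$ vertices are independent, and each is fresh with probability $\tau$. An accurate rule applied to all of them makes at most $n(\tau m^{-18}+n^{-2})\le m^{-4}$ errors in conditional expectation. By independence,
\begin{equation}
\label{eq:errors}
\Prob(\text{at least $k$ errors})\le m^{-4k}.
\end{equation}

In the {\em ideal model}, the $n$ vertices are independently fresh with probability $\tau$ and have uniform classes. Their labels follow the distributions prescribed by the root if the root is fresh, and the default distributions if it is not.

If the root is not fresh, then no vertex on level $\ell-1$ has clock $\ell-1$. So the ideal model describes the fresh vertices on level $\ell$ exactly. If the root is fresh, the two models can be coupled to agree unless a fresh vertex on level $\ell$ has an earlier reset on its path. This has probability at most $n\ell\tau^2\le9\ell m^{-19}$.

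It is therefore enough, for the accuracy of a rule for $V'$, that it be correct whenever two things happen: the rule used for $V$ makes fewer than $m$ errors, and an event of ideal probability $1-O(n^{-3})$ concerning the fresh vertices occurs.

\medskip\noindent{\em Property (c).}
Apply the test (a) of $V$ to all $n$ outputs. In the ideal model, the number of accepted alarms is binomial with mean $\mu(1+g)$. Here $g$ is evaluated at the root, and $\mu=\kappa\rho p\ge m^4/2$. By the Chernoff bound, the deviation from this mean exceeds $\mu/(10m)$ with probability at most $2\exp(-m^2/1200)$.

If the deviation is smaller and there are fewer than $m$ errors, then the total number of acceptances is within $\mu/(5m)$ of $\mu(1+g)$. The values of $g$ are $1/(2m+1)$ apart, so rounding recovers $g$.

\medskip\noindent{\em Property (a).}
Take $j$ as in property (b) of $V$, and put $s=\Ex Y_j^2$. Regard $Y_j$ as a function of the output with values in $[-1,1]$, equal to zero where it is undefined. Let $F$ be its sum over the fresh vertices of class $B$ in the ideal model.

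If the root is not an alarm, then $F$ has mean zero and variance at most $\kappa s$. By Bernstein's inequality,
$$\Prob(F\ge\kappa\alpha s/4)\le\exp(-\kappa\alpha^2s/40)\le m^{-150}\le n^{-3}.$$
If the root is $(A_j,0)$, then $F$ has mean $\kappa\alpha\Ex[\xi_j(\sigma)Y_j]=\kappa\alpha s$ and variance at most $2\kappa s$. By Chebyshev's inequality, $F\ge3\kappa\alpha s/4$ with probability $1-o(1)$.

Estimate $F$ by summing $Y_j$ over the vertices at which the rule (c) of $V$ reports $g=1$. Accept if the estimate is at least $\kappa\alpha s/2$. Each error changes the sum by at most 1, and $\kappa\alpha s/4\ge1/\alpha\ge m$. So this test is accurate, and it accepts $(A_j,0)$ with probability at least $1/2$.

\medskip\noindent{\em Property (b).}
This is the only step that uses the size of $V'$. Let the root $\sigma$ be fresh with a default label of class $B$. In the ideal model let
$$T=\sqrt{2m/\kappa}\;\sum\xi(\text{label}),$$
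where the sum is over the fresh vertices of class $C$. Then $\Ex[T\mid\sigma]=\xi(\sigma)/\sqrt K$, so $\Ex\ip{T}{\xi(\sigma)}=1/(2\sqrt K)$.

For a unit vector $u$ and given $\sigma$, the variable $\ip{u}{T}$ is a sum of independent terms bounded by $\sqrt2\,m^{-6}$. Their means sum to at most 1 and their second moments sum to 1. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\Ex e^{t\ip{u}{T}}\le e^{t+t^2}$ for $t=\sqrt{\log2b}$. We also get $\Ex|T|^2\le m+1$.

The value of $g$ identifies each fresh state with label $C_j^\pm$. By \eqref{eq:errors}, the rule (c) of $V$ therefore computes $T$ correctly with probability at least $1-2m^{-4}$. Let $\tilde T$ be the result, projected onto the ball of radius $m^2$. Then
$$\Ex|T-\tilde T|\le\frac{\Ex|T|^2}{m^2}+2m^2\cdot2m^{-4}=O(1/m).$$

Let $Y$ now be the vector in (b) for $V'$. We have coupled $(\sigma,\tilde T)$ with $T$. Generating $\tilde T$ from $V'$ couples $(\sigma,\tilde T)$ with $Y$. Join the two couplings along $(\sigma,\tilde T)$. Since $\tilde T$ is independent of $\sigma$ given the output of $V'$, we have $\Ex\ip{\tilde T}{Y}=\Ex\ip{\tilde T}{\xi(\sigma)}$. Both $Y$ and $\xi(\sigma)$ have norm at most 1, so
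$$\Ex\ip{T}{Y}\ge\frac1{2\sqrt K}-O(1/m)\ge\frac1{3\sqrt K}.$$
Claim \ref{cl:width} gives $\Ex|Y|^2\ge1/(441K\log2b)$. For some $j$, then,
$$\kappa\alpha^2\,\Ex Y_j^2\ge\frac{m\log m}{441K^2\log2b}\ge6000\log m .$$
\end{proof}

\subsection{Bounds on the size of surveys}

\begin{theorem}
\label{thm:hard}
Let $m$ be sufficiently large, $2\le d\le m$ and $1\le K\le\sqrt m$. The positive channel $M$ has non-reconstruction on every tree as in Claim \ref{cl:hardnon}, including the $d$-ary tree. On the $d$-ary tree, every run of size at most $\exp(10^{-7}m/K^2)$ has
$$\Gamma(V^h)\ge1-2m^{-18}\qquad\text{for all }h .$$
\end{theorem}
\begin{proof}
Only the last assertion remains. The observation $\Id$ is active: properties (a) and (c) are immediate, and in (b) we have $\Ex Y_j^2=1/(2m)$. For $h\le\ell$ we have $V^h\succeq W^h\succeq W^\ell=R_d^\ell\Id$. For $h>\ell$ we have $V^h\succeq R_d^\ell V^{h-\ell}$. By Claim \ref{cl:active} and induction, every $V^h$ is active. Its rule (c) distinguishes two fresh states with different values of $g$.
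\end{proof}

\begin{corollary}
\label{cor:hard}
Each of the following holds for infinitely many $q$, with a strictly positive channel on $q$ states. Here a run {\em fails} if $\inf_h\Gamma(V^h)=1-o(1)$.
\begin{enumerate}[1.]
\item On the binary tree there is non-reconstruction, with $\Gamma(W^h)\le1/q$ for some $h=O(\log q)$. All runs of size $\exp(cq/\log q)$ fail, where $c>0$ is an absolute constant.
\item Fix $\varepsilon\in(0,1)$. All runs of size $\exp(q^{1-\varepsilon})$ fail on the binary tree. Non-reconstruction holds there, and it still holds if the vertices on every $\lceil100/\varepsilon\rceil$-th level are given four children.
\item Fix an integer $k\ge1$. For some $d=\Theta(q)$ there is non-reconstruction on the $kd$-ary tree, but all runs of size $\exp(c_kq)$ fail on the $d$-ary tree. Here $c_k>0$ depends only on $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $d=2$ we have $q=\Theta(m\log m)$. Take $K=1$ for the first part. For the second take $K=2m^{0.46\varepsilon}$. The enlarged tree has at most $2n^{1+\varepsilon/100}\le Kn$ descendants on each of the $\ell$ levels below any vertex. For the third part take $d=m$, so that $\ell=45$ and $q=\Theta(m)$, and take $K=k^{45}$.
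\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model & Size that is too small & Size that gives $\Gamma\le2/q$\\
\hline
Colorings, two degrees, $\theta<1$ & $\exp(q^{\theta-\delta})$ & $\exp(O(q\log q))$\\
\hline
Channel $M$, binary tree & $\exp(cq/\log q)$ & $\exp(O(q\log q))$\\
\hline
Channel $M$, degree $\Theta(q)$ & $\exp(cq)$ & $\exp(O(q\log q))$\\
\hline
\end{tabular}
\caption{The lower bounds of Theorem \ref{thm:col} and Corollary \ref{cor:hard}, and the upper bound of Theorem \ref{thm:grid}.}
\label{tab}
\end{table}

Table \ref{tab} compares the bounds. In each row the true distance is at most $1/q$ on a tree with $t=q^{O(1)}$ vertices. The last column is Theorem \ref{thm:grid} with $N=q^2t$. We end with some remarks on the scope of the results.

\begin{enumerate}
\item Theorem \ref{thm:potts} does not conflict with the computations of \cite{BM}, which use surveys only to reach a fixed small bound. Our proof gives no explicit value for $\delta$, and it does not treat $d|\lambda|=1$.

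\item We do not know whether the exponent $\theta$ in Theorem \ref{thm:col} is optimal for fixed $\theta<1$. Nor do we know how the necessary size depends on $q$ for colorings of regular trees.

\item The lower bounds count the points of a survey. They do not exclude algorithms that store a large survey implicitly, for example by orbits under a symmetry group. They also do not apply to comparisons in the less noisy order \cite{GRP,Gu}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BM}
{\sc N.~Bhatnagar and E.~Maneva}, {\em A computational method for bounding the probability of reconstruction on trees}, arXiv:0903.4812, 2009.

\bibitem{BVVW}
{\sc N.~Bhatnagar, J.~Vera, E.~Vigoda, and D.~Weitz}, {\em Reconstruction for colorings on trees}, arXiv:0711.3664, 2007.

\bibitem{Bla}
{\sc D.~Blackwell}, {\em Equivalent comparisons of experiments}, Ann. Math. Statist., 24 (1953), pp.~265--272.

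\bibitem{DR}
{\sc D.~Dubhashi and D.~Ranjan}, {\em Balls and bins: a study in negative dependence}, Random Structures and Algorithms, 13 (1998), pp.~99--124.

\bibitem{Gu}
{\sc Y.~Gu}, {\em Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet}, arXiv:2606.21699, 2026.

\bibitem{GRP}
{\sc Y.~Gu, H.~Roozbehani, and Y.~Polyanskiy}, {\em Broadcasting on trees near criticality}, arXiv:2005.07801, 2020.

\bibitem{JKLM}
{\sc V.~Jain, F.~Koehler, J.~Liu, and E.~Mossel}, {\em Accuracy-memory tradeoffs and phase transitions in belief propagation}, arXiv:1905.10031, 2019.

\bibitem{KT}
{\sc A.~Kartowsky and I.~Tal}, {\em Greedy-merge degrading has optimal power-law}, arXiv:1703.04923, 2017.

\bibitem{KS66}
{\sc H.~Kesten and B.~P. Stigum}, {\em Additional limit theorems for indecomposable multidimensional Galton-Watson processes}, Ann. Math. Statist., 37 (1966), pp.~1463--1481.

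\bibitem{Mos01}
{\sc E.~Mossel}, {\em Reconstruction on trees: beating the second eigenvalue}, Ann. Appl. Probab., 11 (2001), pp.~285--300.

\bibitem{OAI}
{\sc OpenAI}, {\em The exact reconstruction threshold for the three-state symmetric channel}, preprint, {\tt github.com/openai/math}, 2026.

\bibitem{OT}
{\sc O.~Ordentlich and I.~Tal}, {\em An upgrading algorithm with optimal power law}, arXiv:2004.00869, 2020.

\bibitem{PW}
{\sc G.~Pag\`es and B.~Wilbertz}, {\em Intrinsic stationarity for vector quantization: foundation of dual quantization}, arXiv:1010.4642, 2010.

\bibitem{Sly}
{\sc A.~Sly}, {\em Reconstruction of random colourings}, arXiv:0802.3487, 2008.

\bibitem{Tal}
{\sc I.~Tal}, {\em On the construction of polar codes for channels with moderate input alphabet sizes}, arXiv:1506.08370, 2015.

\end{thebibliography}

\end{document}
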